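\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof That Bounded-Memory Agents on a Graph\\ Learn the Best Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a model of Su, Zubeldia and Lynch in which $N$ agents on a graph face a
common multi-armed bandit. Each agent remembers one arm, tries the arms that its
neighbors recommend, and adopts any arm that pays. We give short, self-contained
proofs of the main results on this model:
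\begin{itemize}
\item On a connected graph that is regular or doubly-stochastic, all agents learn
the best arm except with probability at most $(p_2/p_1)^{z}$. Here $p_1>p_2$ are the
two largest mean rewards, and $z$ agents start with the best arm. The proof rests on
a single drift inequality, and uses no coupling, jump chain or case analysis. With
weights, the same inequality covers all connected graphs, as well as starts in which
no agent has a preference.
\item When the minimum degree is large, the opinion frequencies follow a system of
ODEs and the agents are nearly independent. Both facts come from one estimate on
averages over large sets of agents.
\end{itemize}
We also correct a constant in the original convergence bound for the ODEs.
\end{abstract}

\section{Introduction}

A decision maker who chooses repeatedly among options with random payoffs can find
the best one by keeping statistics. With finitely many memory states and no clock,
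this is impossible in general \cite{CH}. Su, Zubeldia and Lynch \cite{SZL} showed that
a group of such decision makers can succeed by imitation. Their main theorem
\cite[Theorem 4.1]{SZL} concerns \emph{learnability}: if the communication graph is
connected and regular or doubly-stochastic, and a positive fraction of the group
starts with the best option, then the whole group ends with that option, except with
exponentially small probability. They also describe the \emph{transient} on graphs of
large minimum degree \cite[Theorems 4.5 and 4.7]{SZL}.

Their proof of learnability follows the jump chain of the number of correct agents. It
uses a flow-balance identity for cuts, a three-case estimate of the probability of an
upward jump, a comparison with a biased random walk, and the gambler's ruin formula.
Their transient analysis bounds four stochastic integrals for each coordinate of each
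agent, and then appeals to a separate functional law of large numbers.

\vskip\baselineskip
\noindent{\bf Approach and key contributions}:
We prove these three theorems under the same hypotheses, with equal or better bounds,
and without the steps just listed.
\begin{itemize}
\item A connected doubly-stochastic graph is regular, so the two cases of the main
theorem are one case. On a regular graph, an edge between a correct agent and a
mistaken agent transmits the best arm at least $p_1/p_2$ times as fast as it
transmits the mistake. Hence $p_2/p_1$ raised to the number of correct agents is a
supermartingale, and Markov's inequality finishes the proof. The complete argument is
the three paragraphs of Appendix~\ref{app:learn}.
\item For the transient, we compare the opinion frequencies with the ODE on
\emph{every} set of agents whose size is at least the minimum degree. The error on one
such set is controlled by the errors on neighborhoods, which are sets of the same
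kind. One application of Gr\"onwall's inequality therefore bounds all these errors.
The set of all agents gives the ODE limit, and the neighborhood of an agent gives
asymptotic independence.
\end{itemize}
The first argument extends to irregular graphs and to undecided agents
(Theorem~\ref{thm:general}); the proof of the main theorem does not depend on this
extension. No result of \cite{SZL} is used. Beyond basic facts on ODEs and Poisson
processes, we need only the two properties of finite Markov chains recalled in
Section~\ref{sec:model} and the inequalities of Doob and Gr\"onwall.

\section{Related Work}
\begin{itemize}
\item {\bf Collaborative learning with bounded memory:}
The dynamics were analyzed on cliques in \cite{SZL0} and on graphs in \cite{SZL}, both
times by comparison with a biased walk. Li et al.\ \cite{Li} treat general graphs with
a different algorithm, which spreads recommendations by random walks. We know of no
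proof of \cite[Theorem 4.1]{SZL} other than the original one.

\item {\bf Fixation probabilities:}
With two arms and no undecided agents, the model is a biased voter model. On regular
graphs its fixation probability is given by the gambler's ruin formula; see \cite{SAR}
and \cite[Theorem 3]{BBCP}. This is the voter form of the isothermal theorem of
Lieberman, Hauert and Nowak \cite{LHN}. The fact that connected doubly-stochastic
(``isothermal'') graphs are regular is known in that literature \cite{BR}.

\item {\bf Exponential martingales:}
Solving ruin problems with an exponential martingale goes back to de Moivre, and Monk,
Green and Paulin \cite{MGP} use the method on graphs. The closest precedent for
Appendices~\ref{app:learn} and~\ref{app:general} is a degree-weighted bound of
Giakkoupis \cite[Lemma 6]{Gia} for the two-type Moran process, which Goldberg,
Lapinskas and Richerby \cite[Section 3.1]{GLR} reprove by checking a supermartingale
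edge by edge. We use the same method. What we add is its application to the present
dynamics and, in Theorem~\ref{thm:general}, a choice of weights that makes the check
purely algebraic and accounts for undecided agents.

\item {\bf Mean-field approximation and propagation of chaos:}
The martingale and Gr\"onwall scheme is due to Kurtz \cite{Kurtz}, and coupling with
independent copies is standard \cite{Szn}. Error bounds for broad classes of dynamics
on networks appear in \cite{KH,KR,SK}. Keliger and Horv\'ath \cite{KH}, like
\cite{SZL}, couple first and then prove concentration for the independent copies; we
reverse the order, which makes the second step unnecessary. Sridhar and Kar \cite{SK}
already close a Gr\"onwall inequality over a family of weighted averages, indexed by a
specially constructed set of matrices. Appendix~\ref{app:transient} is an elementary
version of that idea, with plain averages and second moments.
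\end{itemize}

\section{Model}
\label{sec:model}
The model is that of \cite{SZL}, in more compact notation.

\subsubsection*{Social group}
The agents are the vertices $[N]=\{1,\dots,N\}$ of an undirected graph $G_N$ without
isolated vertices. Agent $i$ has neighborhood $V_i$ and degree $d_i=|V_i|$. The
smallest and largest degrees are $\Dmin$ and $\Dmax$. The graph is
\emph{doubly-stochastic} if $\sum_{j\in V_i}1/d_j=1$ for every $i$.

\subsubsection*{Learning goal}
There are $K\ge2$ arms. Each pull of arm $k$ pays $1$ with probability $p_k$ and $0$
otherwise, where $1\ge p_1>p_2\ge\dots\ge p_K\ge0$. The goal is that eventually all
agents pull only arm $1$.

\subsubsection*{Learning dynamics}
Each agent has a memory in $\{0,1,\dots,K\}$, which is its preferred arm, or $0$ if it
is \emph{undecided}. The agents wake up according to independent Poisson clocks of rate
$\lambda>0$. On waking, an undecided agent pulls a uniformly random arm with
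probability $\mu\in[0,1]$. In all other cases, the agent picks a uniformly random
neighbor and pulls that neighbor's preferred arm, if there is one. If the pull pays,
the agent stores the pulled arm.

\subsubsection*{System state}
Let $e_0,\dots,e_K$ be the standard basis of $\mathbb{R}^{K+1}$, and set
$X^N_i(t)=e_k$ if agent $i$ has memory $k$ at time $t$. For nonempty
$A\subseteq[N]$, let
\[
Y^A(t)=\frac1{|A|}\sum_{i\in A}X^N_i(t).
\]
Write $Y^N=Y^{[N]}$, and let $Z^N_k=NY^N_k$ be the number of agents with memory $k$.
For a probability vector $f=(f_0,\dots,f_K)$ and $k\ge1$, define
\begin{equation}\label{eq:rates}
r_{0k}(f)=p_k\Big(\frac{\mu}{K}+(1-\mu)f_k\Big),\qquad
r_{jk}(f)=p_kf_k\quad(j\ge1).
\end{equation}
Then $X^N=(X^N_1,\dots,X^N_N)$ is the finite Markov chain in which the memory of agent
$i$ moves from $j$ to $k\notin\{0,j\}$ at rate $\lambda r_{jk}(Y^{V_i})$. Let $L$ be its
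generator. In a given state, $S$, $U$ and $B$ denote the sets of agents whose memory
is $1$, is $0$, and is at least $2$, respectively. The state $x^*$ with $S=[N]$ is
absorbing. We use two textbook facts.
\begin{itemize}
\item[(F1)] For any function $g$ of the state,
$g(X^N(t))-\int_0^tLg(X^N(s))\,ds$ is a martingale (Dynkin's formula). Over $[0,T]$, its
second moment increases by the expected sum of the squared jumps of $g(X^N)$.
\item[(F2)] A state $x\ne x^*$ from which $x^*$ can be reached is transient, so
$\Prob(X^N(t)=x)\to0$ as $t\to\infty$.
\end{itemize}

\section{Main Results}
Subsection~\ref{sec:learn} treats learnability, and subsection~\ref{sec:transient} treats
the transient. Subsection~\ref{sec:limits} compares their hypotheses.

\subsection{Learnability}\label{sec:learn}
Let $E^N=\{\lim_{t\to\infty}Z_1^N(t)=N\}$ be the event that every agent learns the best
arm. Since $x^*$ is absorbing, $\Prob(E^N)=\lim_{t\to\infty}\Prob(X^N(t)=x^*)$.

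\begin{theorem}\label{thm:learn}
Let $G_N$ be connected, and regular or doubly-stochastic. For every $\mu\in[0,1]$ and
every deterministic initial state with $Z_1^N(0)\ge1$,
\[
\Prob(E^N)\ \ge\ 1-\Big(\frac{p_2}{p_1}\Big)^{Z_1^N(0)}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:learn}.

\begin{remark}
For $Z_1^N(0)\ge c_0N$ with $c_0\in(0,1]$, \cite[Theorem 4.1]{SZL} bounds the failure
probability by $(p_2/p_1)^{c_0N}$ on regular graphs. On doubly-stochastic graphs it
assumes $\mu\le1-p_2/p_1$ and gives the bound
$\big(p_2/((1-\mu+\mu/K)p_1)\big)^{c_0N}$. Since $1-\mu+\mu/K\le1$,
Theorem~\ref{thm:learn} contains both statements, and it removes the restriction
on~$\mu$.
\end{remark}

\paragraph{Generalizations}
In \cite{SZL}, undecided and random starts are handled by two further concentration
lemmas. Weighting the supermartingale handles them directly, on any connected graph.

\begin{theorem}\label{thm:general}
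Let $G_N$ be connected, and let $\rho\in(0,1)$ satisfy $\rho\ge p_2/p_1$. Set
$\alpha=\mu/K$ and $w_i=(\rho^{-1}-1)\,d_i/\Dmax$, and define a function of the state by
\[
\Phi=\prod_{i\in S}\frac1{1+w_i}\ \prod_{i\in U}\frac1{1+\alpha w_i}.
\]
For every initial distribution, $\Prob(E^N)\ge1-\E\,\Phi(X^N(0))$.
\end{theorem}

For example, on a regular graph with $p_2>0$ and $Z_0^N(0)\ge c_0N$, the failure
probability is at most $\big(1+\frac{\mu}{K}(\frac{p_1}{p_2}-1)\big)^{-c_0N}$.

\begin{corollary}\label{cor:iid}
If $G_N$ is connected and the initial memories are i.i.d.\ with law
$q=(q_0,\dots,q_K)$, then
\[
\Prob(E^N)\ \ge\ 1-\exp\bigg(-\Big(1-\frac{p_2}{p_1}\Big)
\Big(q_1+\frac{\mu}{K}q_0\Big)\sum_{i=1}^N\frac{d_i}{\Dmax}\bigg).
\]
\end{corollary}
Both results are proved in Appendix~\ref{app:general}.

\subsection{Transient System Behaviors}\label{sec:transient}
An agent in state $x$ who sees the frequencies $f$ has drift $\lambda b(x,f)$, where
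\[
b(x,f)=\sum_{j=0}^K\sum_{k=1}^K x_j\,r_{jk}(f)\,(e_k-e_j).
\]
The mean-field equation is $\dot y=\lambda b(y,y)$. In coordinates, it is the system of
\cite{SZL}:
\begin{align}
\dot y_0&=-\lambda y_0\sum_{j=1}^Kp_j\Big(\frac{\mu}{K}+(1-\mu)y_j\Big),\label{eq:ode0}\\
\dot y_k&=\lambda\frac{\mu}{K}p_ky_0+\lambda y_k\Big((1-\mu)p_ky_0
+\sum_{j=1}^K(p_k-p_j)y_j\Big),\qquad k\ge1.\label{eq:odek}
\end{align}
The right-hand sides are polynomials that sum to zero, and on the probability simplex
the $k$th one is nonnegative when $y_k=0$. So a solution started in the simplex is
unique and stays there for all time.

To state asymptotic independence, we recall the coupling of \cite{SZL}. Let
$\mathcal N_1,\dots,\mathcal N_N$ be Poisson processes of intensity $\lambda$ on
$[0,K)\times[0,\infty)$, independent of each other and of the initial state. Say that
agent $i$ is \emph{driven by} $f(\cdot)$ if, at each point $(u,t)$ of $\mathcal N_i$, it
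replaces its memory $j$ by $k\ge1$ exactly when
\begin{equation}\label{eq:interval}
u\in\big[k-1,\ k-1+r_{jk}(f(t^-))\big).
\end{equation}
The chain $X^N$ is realized by driving each agent $i$ by $Y^{V_i}$. The decoupled
process $X_i$ starts at $X_i^N(0)$, uses the same $\mathcal N_i$, and is driven by its own
law $\E X_i(\cdot)$. For i.i.d.\ initial memories, the processes $X_i$ are i.i.d.

\begin{theorem}\label{thm:transient}
Let the initial memories be i.i.d.\ with law $q$, and let $y$ solve
\eqref{eq:ode0}--\eqref{eq:odek} with $y(0)=q$. Fix $T>0$ and set
$\delta=2e^{5\lambda T}\sqrt{(K+1)/\Dmin}$.
\begin{itemize}
\item[(a)] For every $A\subseteq[N]$ with $|A|\ge\Dmin$,
\[
\E\sup_{t\le T}\|Y^A(t)-y(t)\|_1^2\le\delta^2.
\]
\item[(b)] For every $i\in[N]$,
\[
\E\sup_{t\le T}\|X_i^N(t)-X_i(t)\|_2^2\le2\lambda T\delta.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:transient}.

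\begin{remark}
Part (a) with $A=[N]$ gives $\E\sup_{t\le T}\|Y^N(t)-y(t)\|_2^2\to0$ when
$\Dmin\to\infty$. This is \cite[Theorem 4.7]{SZL}, now with rate $O(1/\Dmin)$. Part (b)
implies \cite[Theorem 4.5]{SZL}, which bounds the same expectation by the larger
quantity
\[
\frac{16(4+\lambda)\lambda KT(K+1)}{\sqrt{\Dmin}}\,
\exp\big(48(4+\lambda)\lambda(K+1)T\big).
\]
\end{remark}

The next result shows that $y(t)\to e_1$ exponentially fast whenever
$y_1(0)+\mu y_0(0)>0$.

\begin{theorem}\label{thm:ode}
Let $y$ solve \eqref{eq:ode0}--\eqref{eq:odek} in the simplex, and let
$R=\lambda\min\{(1-\mu+\mu/K)p_1,\ p_1-p_2\}$.
\begin{itemize}
\item[(a)] If $y_1(s)\ge\beta>0$, then
$y_1(t)\ge\big(1+(\beta^{-1}-1)e^{-R(t-s)}\big)^{-1}$ for all $t\ge s$.
\item[(b)] Let $\mu>0$, $c\in(0,1)$ and
$\bar t_c=K\log(1/c)/(\lambda\mu\sum_kp_k)$. Then
$y_1(\bar t_c)\ge\mu(1-c)y_0(0)/K$. If $y_0(0)=1$, the factor $\mu$ in this bound can be
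dropped.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:ode}. For (a) we follow the argument of \cite{SZL}.

\begin{remark}\label{rmk:correction}
Part (a) with $s=0$ is the first half of \cite[Theorem 4.8]{SZL}. The second half, as
stated in the arXiv version, asserts $y_1(\bar t_c)\ge(1-c)y_0(0)/K$ whenever
$y_1(0)=0<y_0(0)$, and continues from there as in (a). This constant is not valid for
all such starts; Appendix~\ref{app:ode} gives a counterexample. Part (b) repairs it, and
the rate $R$ is unaffected.
\end{remark}

\subsection{Learnability vs transient}\label{sec:limits}
Let the initial memories be i.i.d.\ with $q_1+\mu q_0>0$, and let the graphs $G_N$ be
connected with $\Dmin\to\infty$. Since $\sum_id_i/\Dmax\ge\Dmin$,
Corollary~\ref{cor:iid} gives $\Prob(E^N)\to1$. Together with
Theorems~\ref{thm:transient} and~\ref{thm:ode}, this yields
\[
\lim_{N\to\infty}\lim_{t\to\infty}Y_1^N(t)=1=\lim_{t\to\infty}\lim_{N\to\infty}Y_1^N(t),
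\]
where the limits in $N$ are in probability. So the interchange of limits in
\cite[Section 4.3]{SZL} needs neither regularity nor double stochasticity. Connectivity
alone, however, does not give learnability.

\begin{example}
Let $G_N$ be a star, with $K=2$, $p_2>0$ and $q=(0,\frac12,\frac12)$. The center starts
with arm $2$ with probability $\frac12$. If it were frozen there, the fraction $F(t)$ of
leaves with arm $1$ would have mean $\frac12e^{-\lambda p_2t}$. By Jensen's inequality, the
center holds arm $2$ forever with probability
$\frac12\E\exp\big(-\lambda p_1\int_0^\infty F(t)\,dt\big)\ge\frac12e^{-p_1/(2p_2)}$,
for every $N$.
\end{example}

\section{Concluding Remarks}
Learnability in this model comes down to an inequality on a single edge, and the
mean-field limit comes down to the fact that neighborhoods are large sets. Neither
argument needs the agents to be exchangeable. Corollary~\ref{cor:iid} shows that
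$\sum_id_i/\Dmax\to\infty$ suffices for learnability on connected graphs, and the star
shows that some condition is needed. We do not determine the exact condition.

\begin{thebibliography}{99}

\bibitem{BBCP} L.~Becchetti, V.~Bonifaci, E.~Cruciani and F.~Pasquale.
On a voter model with context-dependent opinion adoption. arXiv:2305.07377.

\bibitem{BR} M.~Broom and J.~Rycht\'a\v{r}.
An analysis of the fixation probability of a mutant on special classes of non-directed
graphs. \emph{Proc. R. Soc. A} 464 (2008), 2609--2627.

\bibitem{CH} T.~M. Cover and M.~E. Hellman.
The two-armed-bandit problem with time-invariant finite memory.
\emph{IEEE Trans. Inform. Theory} 16 (1970), 185--195.

\bibitem{Gia} G.~Giakkoupis.
Amplifiers and suppressors of selection for the Moran process on undirected graphs.
arXiv:1611.01585.

\bibitem{GLR} L.~A. Goldberg, J.~Lapinskas and D.~Richerby.
Phase transitions of the Moran process and algorithmic consequences. arXiv:1804.02293.

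\bibitem{KH} D.~Keliger and I.~Horv\'ath.
Accuracy criterion for mean field approximations of Markov processes on hypergraphs.
arXiv:2201.02041.

\bibitem{KR} D.~Keliger and B.~R\'ath.
Concentration and mean field approximation results for Markov processes on large
networks. arXiv:2408.16908.

\bibitem{Kurtz} T.~G. Kurtz.
Solutions of ordinary differential equations as limits of pure jump Markov processes.
\emph{J. Appl. Probab.} 7 (1970), 49--58.

\bibitem{Li} F.~Li et al.
Collaborative learning in general graphs with limited memorization: complexity,
learnability, and reliability. Preprint, 2022.

\bibitem{LHN} E.~Lieberman, C.~Hauert and M.~A. Nowak.
Evolutionary dynamics on graphs. \emph{Nature} 433 (2005), 312--316.

\bibitem{MGP} T.~Monk, P.~Green and M.~Paulin.
Martingales and fixation probabilities of evolutionary graphs.
\emph{Proc. R. Soc. A} 470 (2014).

\bibitem{SAR} V.~Sood, T.~Antal and S.~Redner.
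Voter models on heterogeneous networks. arXiv:0712.4288.

\bibitem{SK} A.~Sridhar and S.~Kar.
Mean-field approximations for stochastic population processes with heterogeneous
interactions. arXiv:2101.09644.

\bibitem{SZL0} L.~Su, M.~Zubeldia and N.~Lynch.
Collaboratively learning the best option, using bounded memory. arXiv:1802.08159.

\bibitem{SZL} L.~Su, M.~Zubeldia and N.~Lynch.
Collaboratively learning the best option on graphs, using bounded local memory.
\emph{Proc. ACM Meas. Anal. Comput. Syst.} 3 (2019), Article 11. Statements and
numbering are cited from arXiv:1811.03968.

\bibitem{Szn} A.-S. Sznitman.
Topics in propagation of chaos. In \emph{Lecture Notes in Math.} 1464, Springer, 1991,
165--251.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}

\paragraph{The graph is regular.}
Suppose that $G_N$ is doubly-stochastic and $d_i=\Dmax$. The $\Dmax$ terms of
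$\sum_{j\in V_i}1/d_j=1$ are each at least $1/\Dmax$, so every neighbor of $i$ also has
degree $\Dmax$. By connectivity, all agents have the same degree $d$.

\paragraph{A supermartingale.}
Fix $\rho\in(p_2/p_1,1)$, and consider a state with $m$ edges between $S$ and $B$. By
\eqref{eq:rates}, $|S|$ increases by one at rate at least $\lambda p_1m/d$, counting only
arrivals from $B$. It decreases by one at rate at most $\lambda p_2m/d$, because an agent
leaves $S$ only by copying a neighbor in $B$. Hence
\[
L\rho^{|S|}\ \le\ \rho^{|S|}\,\frac{\lambda m}{d}
\Big(p_1(\rho-1)+p_2(\rho^{-1}-1)\Big)
=\rho^{|S|}\,\frac{\lambda m}{d}\,(1-\rho)\Big(\frac{p_2}{\rho}-p_1\Big)\ \le\ 0 .
\]
By (F1), $\Prob(Z_1^N(t)=0)\le\E\,\rho^{Z_1^N(t)}\le\rho^{Z_1^N(0)}$ for all $t$.

\paragraph{Conclusion.}
If $0<|S|<N$, then some agent outside $S$ has a neighbor in $S$, and by
\eqref{eq:rates} it joins $S$ at a positive rate. Repeating this step leads to $x^*$, so
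(F2) gives $\Prob(0<Z_1^N(t)<N)\to0$. Therefore
\[
1-\Prob(E^N)=\lim_{t\to\infty}\Prob(Z_1^N(t)=0)\le\rho^{Z_1^N(0)}.
\]
Now let $\rho\downarrow p_2/p_1$. \qed

\section{Proofs of Theorem \ref{thm:general} and Corollary \ref{cor:iid}}
\label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The weights have two properties. The ratio $\theta=w_i/d_i$ does not depend on $i$, and
$p_2\le\rho p_1\le p_1/(1+w_i)$ for every $i$. A change of arm within $B$ does not affect
$\Phi$, so $L\Phi/(\lambda\Phi)$ is a sum of terms of two kinds.
\begin{itemize}
\item \emph{An edge between $i\in S$ and $j\in B$.} Through this edge, $j$ joins $S$ at
rate $\lambda p_1/d_j$, which divides $\Phi$ by $1+w_j$. Also, $i$ joins $B$ at rate at most
$\lambda p_2/d_i$, which multiplies $\Phi$ by $1+w_i$. The contribution is at most
\[
\frac{p_2}{d_i}\,w_i-\frac{p_1}{d_j}\,\frac{w_j}{1+w_j}
=\theta\Big(p_2-\frac{p_1}{1+w_j}\Big)\le0.
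\]
\item \emph{An agent $i\in U$.} It joins $S$ at rate at least $\lambda\alpha p_1$, which
multiplies $\Phi$ by $(1+\alpha w_i)/(1+w_i)\le1$. It joins $B$ at rate at most
$\lambda p_2((K-1)\alpha+1-\mu)=\lambda(1-\alpha)p_2$, which multiplies $\Phi$ by
$1+\alpha w_i$. The contribution is at most
\[
(1-\alpha)p_2\,\alpha w_i-\alpha p_1\,\frac{(1-\alpha)w_i}{1+w_i}
=\alpha(1-\alpha)w_i\Big(p_2-\frac{p_1}{1+w_i}\Big)\le0.
\]
\end{itemize}
Thus $L\Phi\le0$. In a state with $\Phi<1$, either $S\ne\emptyset$, or $\mu>0$ and an
undecided agent can join $S$ by uniform sampling. In both cases $x^*$ can be reached, as
in Appendix~\ref{app:learn}. Since $0<\Phi\le1$ and $\Phi(x^*)<1$, (F2) and (F1) give
\[
1-\Prob(E^N)=\lim_{t\to\infty}\Prob\big(\Phi(X^N(t))=1\big)\le\E\,\Phi(X^N(0)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
The agents contribute independent factors to $\Phi(X^N(0))$. Since $1+w_i\le1/\rho$, the
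factor of agent $i$ has mean
\[
1-\frac{q_1w_i}{1+w_i}-\frac{q_0\alpha w_i}{1+\alpha w_i}
\le1-(q_1+\alpha q_0)\rho w_i
\le\exp\Big(-(q_1+\alpha q_0)(1-\rho)\frac{d_i}{\Dmax}\Big).
\]
Multiply over $i$ and let $\rho\downarrow p_2/p_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:transient}}\label{app:transient}
For probability vectors $f,g$ and every $j$, definition \eqref{eq:rates} gives
\begin{equation}\label{eq:lip}
\sum_{k=1}^Kr_{jk}(f)\le1,\qquad\sum_{k=1}^K|r_{jk}(f)-r_{jk}(g)|\le\|f-g\|_1 .
\end{equation}
So, on probability vectors, $b$ is $2$-Lipschitz in each argument for the norm
$\|\cdot\|_1$. It is also linear in its first argument.

\paragraph{Part (a).}
Let $|A|\ge\Dmin$. By (F1),
\[
W^A(t)=Y^A(t)-q-\lambda\int_0^t\frac1{|A|}\sum_{i\in A}b\big(X_i^N(s),Y^{V_i}(s)\big)\,ds
\]
is a martingale. Independence of the initial memories gives
$\E\|W^A(0)\|_2^2\le1/|A|$. The jumps of $Y^A$ have squared Euclidean length $2/|A|^2$
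and occur at rate at most $\lambda|A|$. Hence
$\E\|W^A(T)\|_2^2\le(1+2\lambda T)/|A|\le e^{2\lambda T}/\Dmin$. By Cauchy--Schwarz and
Doob's $L^2$ inequality,
\begin{equation}\label{eq:doob}
\E\sup_{t\le T}\|W^A(t)\|_1^2\le4(K+1)\,\E\|W^A(T)\|_2^2
\le\big(\delta e^{-4\lambda T}\big)^2 .
\end{equation}
By linearity of $b$ in its first argument,
\[
\frac1{|A|}\sum_{i\in A}b(X_i^N,Y^{V_i})-b(y,y)
=\frac1{|A|}\sum_{i\in A}\big[b(X_i^N,Y^{V_i})-b(X_i^N,y)\big]+\big[b(Y^A,y)-b(y,y)\big].
\]
Since $y(t)=q+\lambda\int_0^tb(y,y)\,ds$, it follows that
\begin{equation}\label{eq:closed}
\|Y^A(t)-y(t)\|_1\le\|W^A(t)\|_1
+2\lambda\int_0^t\Big(\frac1{|A|}\sum_{i\in A}\|Y^{V_i}-y\|_1+\|Y^A-y\|_1\Big)ds .
\end{equation}
Define the bounded nondecreasing function
\[
\varepsilon(t)=\max_{|A|\ge\Dmin}\Big(\E\sup_{s\le t}\|Y^A(s)-y(s)\|_1^2\Big)^{1/2}.
\]
Every $V_i$ is among the sets in this maximum. So \eqref{eq:doob}, \eqref{eq:closed} and
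Minkowski's inequality give
\[
\varepsilon(t)\le\delta e^{-4\lambda T}+4\lambda\int_0^t\varepsilon(s)\,ds,\qquad t\le T.
\]
Gr\"onwall's inequality yields $\varepsilon(T)\le\delta$.

\paragraph{Part (b).}
Consider an agent with initial law $q$ that is driven by a deterministic $f(\cdot)$. Its
law $\eta$ satisfies the forward equation $\eta(t)=q+\lambda\int_0^tb(\eta,f)\,ds$. If
$f=\eta$, this is the mean-field equation, so $\eta=y$. If $f=y$, it is a linear equation
solved by $y$, so again $\eta=y$. Thus $X_i$ is well defined, and it is the process driven
by $y$.

The processes $X_i^N$ and $X_i$ start together. Let $j$ be the memory of $X_i^N(t^-)$.
They can first separate only at a point $(u,t)$ of $\mathcal N_i$ at which, for some $k$,
condition \eqref{eq:interval} holds for exactly one of $f=Y^{V_i}$ and $f=y$. The set of
such $u$ is determined by the history before $t$, and by \eqref{eq:lip} its length is at
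most $\|Y^{V_i}(t^-)-y(t)\|_1$. The probability of separating by time $T$ is at most the
expected number of these points, which by part (a) is at most
\[
\lambda\int_0^T\E\|Y^{V_i}(t)-y(t)\|_1\,dt\le\lambda T\delta .
\]
Since $\|X_i^N(t)-X_i(t)\|_2^2\in\{0,2\}$, part (b) follows. \qed

\section{Proof of Theorem \ref{thm:ode}}\label{app:ode}

\paragraph{Part (a).}
Using $y_0\ge y_0y_1$ in the first term of \eqref{eq:odek}, we get
\[
\dot y_1\ge\lambda y_1\Big(\big(1-\mu+\tfrac{\mu}{K}\big)p_1y_0+(p_1-p_2)\sum_{j\ge2}y_j\Big)
\ge Ry_1(1-y_1).
\]
So $y_1$ is nondecreasing, and $v=1/y_1-1$ satisfies $\dot v\le-Rv$ on $[s,\infty)$.
Hence $v(t)\le(\beta^{-1}-1)e^{-R(t-s)}$.

\paragraph{Part (b).}
By \eqref{eq:ode0},
$\lambda\frac{\mu}{K}\big(\sum_kp_k\big)y_0\le-\dot y_0\le\lambda p_1y_0$. The first
inequality gives $y_0(\bar t_c)\le cy_0(0)$. The second, with \eqref{eq:odek}, gives
$\dot y_1\ge\lambda\frac{\mu}{K}p_1y_0\ge-\frac{\mu}{K}\dot y_0$. Integrating over
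$[0,\bar t_c]$ proves the bound.

Now let $y_0(0)=1$. Write \eqref{eq:odek} as
$\dot y_k=\lambda\frac{\mu}{K}p_ky_0+g_ky_k$, where
$g_k=\lambda\big(p_k(1-\mu y_0)-\sum_{j\ge1}p_jy_j\big)\le g_1$. Then
$\dot y_1-\dot y_k\ge g_k(y_1-y_k)$ and $y_1(0)=y_k(0)$, so $y_1\ge y_k$ at all times for
every $k\ge1$. Hence $y_1(\bar t_c)\ge(1-y_0(\bar t_c))/K\ge(1-c)/K$. \qed

\paragraph{The counterexample of Remark \ref{rmk:correction}.}
Take $K=2$, $\lambda=p_1=1$, $\mu=\frac12$, $c=\frac18$ and $y(0)=(\frac12,0,\frac12)$.
Consider first the limiting case $p_2=1$. The gap $h=y_2-y_1$ satisfies $\dot h=y_0h/2$,
so $h\ge\frac12$ and $\dot h\ge y_0/4\ge-\dot y_0/4$. Put $a=\frac12-y_0\le\frac12$. Then
$y_2-y_1\ge\frac12+\frac a4$ and $y_1+y_2=\frac12+a$, so at all times
\[
y_1\le\frac{3a}{8}\le\frac{3}{16}<\frac{7}{32}=\frac{(1-c)y_0(0)}{K}.
\]
Since $y_1(\bar t_c)$ depends continuously on $p_2$, we still have
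$y_1(\bar t_c)<\frac7{32}$ for all $p_2<1$ close enough to~$1$.

\end{document}
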